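# Every Algorithm on the Simplex is Within ε of a Universal Algorithm with Optimal Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any algorithm for online linear optimisation on the simplex can be corrected to have $O(1)$ pseudo-regret against every bounded i.i.d. sequence. The correction adds at most $\varepsilon$ to the total cost on every sequence and at every horizon. For every nondegenerate distribution it also gives the total excess cost the best tail exponent available to any consistent algorithm. Without the correction, the exponent of lazy Subgradient can be smaller by a factor arbitrarily close to $d-1$. The same holds for every consistent algorithm that ignores the order of the data.

## 1 Introduction

In this paper we show that universality on the simplex is essentially free. An algorithm is *universal* if it has $O(\sqrt N)$ regret against an adversary and $O(1)$ pseudo-regret against i.i.d. costs. Anderson and Leith [1] proved that lazy Subgradient is universal and that its total excess cost has an exponential tail. They also showed that greedy Subgradient can have pseudo-regret $\Omega(\sqrt N)$. This suggests a question: *given an algorithm, how much of its performance on individual sequences must be given up to obtain ideal behaviour on i.i.d. sequences?*

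We work with full information. On turn $n$ the learner picks a point $x_n$ of the simplex, then sees a cost vector $b_n\in\mathbb R^d$ and pays $b_n\cdot x_n$. The learner is also shown the action $u_n$ of an arbitrary *base algorithm*. When the costs are i.i.d. with mean $a$ and optimal action $x^*$, the *total excess cost* is the random variable $\mathcal R=\sum_{n=1}^\infty a\cdot(x_n-x^*)$. Its expectation is the pseudo-regret.

The answer is that an arbitrarily small additive constant is enough. For each $\varepsilon>0$ we give one procedure such that

$$\sum_{n=1}^N b_n\cdot x_n\le \sum_{n=1}^N b_n\cdot u_n+\varepsilon$$

for every base, cost sequence and horizon. Under every bounded i.i.d. law the same procedure has $\mathbb E[\mathcal R]<\infty$ and

$$\liminf_{r\to\infty}-\frac1r\log\mathbb P(\mathcal R>r)\ \ge\ \theta^*:=\min_{j:\Delta_j>0}\frac{I_j}{\Delta_j}.$$

Here $\Delta_j$ is the suboptimality gap of arm $j$, and $I_j$ is the large deviation rate for arm $j$ to look best. Under a mild nondegeneracy condition, no consistent algorithm has a larger exponent.

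### 1.1 Related Work

Universality is usually proved one algorithm at a time. Gaillard, Stoltz and van Erven [3] derived constant i.i.d. regret from second-order bounds. Mourtada and Gaïffas [4] proved that anytime Hedge is universal and that the fixed-horizon and doubling versions are not. Anderson and Leith treated lazy Subgradient on the simplex [1] and on polytopes [2].

The closest black-box result we know is $(A,B)$-Prod of Sani, Neu and Lazaric [5], which builds on Even-Dar, Kearns, Mansour and Wortman [6]. It stays within a constant of algorithm $B$ and within $O(\sqrt{N\log N})$ of algorithm $A$. If $B$ is the base, these bounds do not give constant pseudo-regret. If $A$ is the base, its guarantees deteriorate by $\sqrt{N\log N}$. We replace this deterioration by $\varepsilon$.

Sharp regret tails have been studied for bandits, for example by Fan and Glynn [7] and by Gupta, Sethi and Agrawal [8]. With full information, [1] gives an exponential bound for Subgradient and [4] gives a high-probability bound for Hedge. Neither identifies the best exponent.

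Our procedure controls internal regret, and it borrows several standard tools. The balance equation comes from Foster and Vohra [9] and Hart and Mas-Colell [10]. The use of one multiplicative weight per modification rule follows Blum and Mansour [11]. The update is that of Prod [12], run at many learning rates as in [13]. See [14] for recent bounds that combine external, internal and swap regret.

Our tail results have an analogue in repeated games. Deng, Schneider and Sivan [15], following Braverman, Mao, Schneider and Weinberg [16], showed that an opponent can beat the Stackelberg value against a mean-based learner but not against a learner with no swap regret. In our setting the opponent is chance, and it pays for its moves in relative entropy. The bad sequence in Section 5.1 is modelled on the free-fall strategies of [17].

### 1.2 Results and Contribution

Theorem 1 is deterministic. It says the corrected algorithm loses at most $\varepsilon$ to the base. It also bounds the regret for replacing arm $j$ by arm $k$ by $\widetilde O(\sqrt{M_j})$, where $M_j$ is the total weight given to arm $j$. The horizon does not appear in this bound, even inside a logarithm. This is what makes constant pseudo-regret possible for an arbitrary base. The ingredient that removes the horizon, which we believe is new, is a barrier that keeps the sum of the multiplicative weights below one.

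Theorem 2 deduces finite pseudo-regret, and it allows several optimal arms. In particular greedy Subgradient can be made universal while keeping, up to $\varepsilon$, its static and dynamic regret bounds. With lazy Subgradient as the base we keep both dimension-free bounds of [1]. Section 4 shows that the logarithmic dependence on $1/\varepsilon$ is necessary, and that the comparison with the base cannot hold on all intervals.

Theorem 3 identifies $\theta^*$ as the optimal tail exponent and shows that the corrected algorithm attains it without knowing the distribution. Theorem 4 finds, for each profile of gaps, the exact worst-case factor by which lazy Subgradient misses $\theta^*$. The lower bound there covers every consistent algorithm that depends only on the empirical distribution and the sample size. Thus optimal tails require the order of the data, although the unordered sample is a sufficient statistic.

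## 2 Terminology and Notation

Let $d\ge2$. We write $x(j)$ for the components of a vector, $e_1,\dots,e_d$ for the coordinate vectors and $\mathcal S$ for their convex hull. The indices $1,\dots,d$ are called *arms*. The Euclidean norm is $\|\cdot\|$, and logarithms are natural.

All cost vectors are scaled so that $\|b_n\|_\infty\le 1/2$. Hence $|b_n\cdot(x-y)|\le1$ for $x,y\in\mathcal S$. The *mass* of arm $j$ and the *internal regret* from $j$ to $k$ are

$$M_j(N)=\sum_{n=1}^N x_n(j),\qquad R_{jk}(N)=\sum_{n=1}^N x_n(j)\big(b_n(j)-b_n(k)\big).$$

We write $a_1,a_2,\dots$ for cost vectors that are i.i.d. with law $\mu$ and mean $a$. In that case all actions, including those of the base, are functions of the earlier costs and of a random seed independent of the costs.

For the analysis we number the arms so that arm $1$ is optimal, and we put $\Delta_j=a(j)-a(1)\in[0,1]$. The set of suboptimal arms is $J=\{j:\Delta_j>0\}$. We assume it is nonempty, since otherwise $\mathcal R=0$. Then

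$$\mathcal R=\sum_{j\in J}\Delta_jM_j(\infty),\qquad \Delta:=\min_{j\in J}\Delta_j .$$

*Lazy Subgradient* with parameter $\eta>0$ starts at the centre of $\mathcal S$. On turn $n+1$ it plays the Euclidean projection of $-\frac{\eta}{\sqrt n}\sum_{i\le n}b_i$ onto $\mathcal S$.

## 3 Pseudo-Regret

The correction keeps an *account* $Z(j,k,m)$ for each pair of arms $j\neq k$ and each integer $m\ge3$. The account bets a fraction $\lambda_m=e^{-m}$ of its balance that moving weight from $j$ to $k$ will lower the cost. It pays a small fee for doing so. The action balances these bets against a pull of strength $s_n$ towards the base.

> **Algorithm 1: The Correction**
>
> **Data:** A base algorithm and a parameter $\varepsilon\in(0,1]$.
>
> Set $Z_0(j,k,m)=\varepsilon/(15d^2m^2)$. For $n=1,2,\dots$:
>
> 1. Receive the base action $u_n\in\mathcal S$.
> 2. Compute
> $$\Psi_{n-1}=\sum_{j,k,m}Z_{n-1}(j,k,m),\qquad s_n=\exp\Big(-\frac{3}{1-\Psi_{n-1}}\Big),\qquad w_n(j,k)=\sum_m\lambda_mZ_{n-1}(j,k,m).$$
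> 3. Play the solution $x_n$ of the linear system
> $$s_n(x_n-u_n)=\sum_{j\ne k}x_n(j)\,w_n(j,k)\,(e_k-e_j).\tag{1}$$
> 4. Receive $b_n$, pass it to the base, and set
> $$Z_n(j,k,m)=Z_{n-1}(j,k,m)\Big[1+\lambda_mx_n(j)\big(b_n(j)-b_n(k)-m^2\lambda_m\big)\Big].\tag{2}$$

For $t\ge0$ define

$$\rho(t)=\min_{m\ge3}\Big\{2m^2e^{-m}\,t+e^m\log\frac{15d^2m^2}{\varepsilon}\Big\}.$$

This function is increasing. Taking $m=\lceil\frac12\log t\rceil$ shows that $\rho(t)=O\big(\sqrt t\,(\log^2t+\log(d/\varepsilon))\big)$ for $t\ge e^6$.

**Theorem 1.** For any base actions and cost vectors, Algorithm 1 is well defined and plays in $\mathcal S$. For all $N$ and all arms $j,k$ it satisfies

$$\sum_{n=1}^N b_n\cdot x_n\le\sum_{n=1}^N b_n\cdot u_n+\varepsilon,\tag{3}$$

$$R_{jk}(N)\le\rho\big(M_j(N)\big).\tag{4}$$

The bound (4) is all we need to make the pseudo-regret finite.

**Theorem 2.** Suppose the costs are i.i.d. For $j\in J$ let $m_j=O(\log(2/\Delta_j))$ be the least integer $m\ge3$ with $4m^2e^{-m}\le\Delta_j$. For every base, Algorithm 1 satisfies

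$$\mathbb E[\mathcal R]\le\sum_{j\in J}\frac{22\,m_j^2}{\Delta_j}\log\frac{15d^2m_j^2}{\varepsilon}.$$

Moreover $\mathbb E[\mathcal R]$ exceeds the pseudo-regret of the base by at most $\varepsilon$.

Both parts of Theorem 1 come from the total balance $\Psi_n$. We get (3) because it stays positive and (4) because it stays below one. If $s_n$ were constant, a poor base could drive $\Psi_n$ to infinity, and a term $\log N$ would enter (4). We avoid this by letting $s_n$ vanish as the balance approaches one. That creates a second-order error, and the fees are chosen to cover it.

We first check that the action exists.

**Lemma 1.** Suppose all accounts are positive after turn $n-1$ and $\Psi_{n-1}<1$. Then (1) has a unique solution, and it lies in $\mathcal S$.

*Proof.* Write (1) as $x=u_n+Ax$. The matrix $A$ has nonnegative off-diagonal entries, and its columns sum to zero. So for large $c$ the matrix $T=I+A/c$ is column-stochastic. The equation is equivalent to

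$$x=\frac{1}{1+c}u_n+\frac{c}{1+c}Tx.$$

The right side is an $\ell_1$-contraction of $\mathbb R^d$ that maps $\mathcal S$ into itself. ∎

Next we track the balance over one turn. Let $g_n=b_n\cdot(u_n-x_n)\in[-1,1]$ be the gain over the base. Let $\chi(t)=t^2\log^2t$, with $\chi(0)=0$.

**Lemma 2.** Under the assumptions of Lemma 1, all accounts are positive after turn $n$ and

$$\Psi_n\le\Psi_{n-1}+s_ng_n-g_n^2\,\chi(s_n).$$

*Proof.* For $m\ge3$ we have $m^2\lambda_m\le9e^{-3}<1/2$. So the bracket in (2) is within $\frac32e^{-3}$ of one, and the accounts stay positive.

Take the inner product of (1) with $-b_n$ to get

$$s_ng_n=\sum_{j\ne k}x_n(j)w_n(j,k)\big(b_n(j)-b_n(k)\big).\tag{5}$$

Put $\pi_m=\sum_{j\ne k}x_n(j)Z_{n-1}(j,k,m)$, where the sum runs over ordered pairs. Since $m^2\lambda_m^2=\chi(\lambda_m)$, summing (2) and using (5) gives

$$\Psi_n=\Psi_{n-1}+s_ng_n-\sum_m\pi_m\chi(\lambda_m).$$

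Equation (5) also gives $s_n|g_n|\le\sum_m\pi_m\lambda_m$.

For $\ell=\log(1/t)$ we have $\chi'(t)=2t\ell(\ell-1)$ and $\chi''(t)=2(\ell^2-3\ell+1)$. Thus $\chi$ is increasing and convex on $[0,e^{-3}]$. Since $\sum_m\pi_m\le\Psi_{n-1}<1$, we can apply Jensen's inequality with the remaining weight placed at zero:

$$\sum_m\pi_m\chi(\lambda_m)\ge\chi\Big(\sum_m\pi_m\lambda_m\Big)\ge\chi(s_n|g_n|)\ge g_n^2\chi(s_n).$$

The last step uses $|g_n|\le1$ and $s_n<1$. ∎

Now we introduce the barrier

$$U(y)=\int_0^y\exp\Big(\frac{3}{1-z}\Big)dz .$$

It is an increasing bijection from $(-\infty,1)$ onto $\mathbb R$ with $U(0)=0$. Let $F:\mathbb R\to(-\infty,1)$ be its inverse.

**Lemma 3.** Let $y<1$, $s=\exp(-3/(1-y))$ and $|g|\le1$. Then

$$y+sg-g^2\chi(s)\le F\big(U(y)+g\big).$$

*Proof.* Define the positive function $\ell=3/(1-F)$ on $\mathbb R$. Then $F'=e^{-\ell}$ and $\ell'=\ell^2e^{-\ell}/3$. Therefore

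$$F''=-\tfrac13\ell^2e^{-2\ell}=-\tfrac13\chi(F'),\qquad \big(\log|F''|\big)'=\tfrac23(\ell-\ell^2)e^{-\ell}\in[-1,1].$$

At the point $U(y)$ we have $F=y$ and $F'=s$. Hence $|F''|\le\frac e3\chi(s)$ within distance one of that point. Taylor's theorem gives $F(U(y)+g)\ge y+sg-\frac e6g^2\chi(s)$. ∎

*Proof of Theorem 1.* Since $\sum_{m\ge3}m^{-2}<1/2$ we have $0<\Psi_0\le\varepsilon/30$. It follows that $U(\Psi_0)\le e^{90/29}\Psi_0\le\varepsilon$.

Suppose the accounts are positive after turn $n-1$ and $\Psi_{n-1}<1$. By Lemmas 1–3 the action $x_n$ exists, the accounts stay positive, and

$$0<\Psi_n\le F\big(U(\Psi_{n-1})+g_n\big)<1.$$

By induction this holds for every $n$. Applying $U$ and summing gives $0<U(\Psi_N)\le\varepsilon+\sum_{n\le N}g_n$, which is (3).

For (4) the case $j=k$ is trivial, so fix $j\ne k$ and $m\ge3$. Write the bracket in (2) as $1+y_n$. Then $|y_n|\le1/2$ and

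$$y_n^2\le\tfrac94\lambda_m^2x_n(j)\le m^2\lambda_m^2x_n(j).$$

Use $Z_N(j,k,m)\le\Psi_N<1$ and $\log(1+y_n)\ge y_n-y_n^2$ to get

$$\log\frac{15d^2m^2}{\varepsilon}\ge\sum_{n=1}^N\log(1+y_n)\ge\lambda_mR_{jk}(N)-2m^2\lambda_m^2M_j(N).$$

Divide by $\lambda_m$, rearrange and minimise over $m$. ∎

*Proof of Theorem 2.* Since $a_n$ is independent of $x_n$, we have $\mathbb E[R_{j1}(N)]=\Delta_j\mathbb E[M_j(N)]$. Take expectations in (4), using $m=m_j$ in the definition of $\rho$:

$$\Delta_j\mathbb E[M_j(N)]\le\frac{\Delta_j}{2}\mathbb E[M_j(N)]+e^{m_j}\log\frac{15d^2m_j^2}{\varepsilon}.$$

Because $36e^{-3}>1\ge\Delta_j$ we have $m_j\ge4$. Minimality of $m_j$ then gives $e^{m_j}\le4e\,m_j^2/\Delta_j$. Rearrange, use $8e<22$, sum over $j\in J$ and let $N\to\infty$.

For the last claim take expectations in (3), subtract $Na(1)$ from both sides and let $N\to\infty$. ∎

For example, suppose the unscaled costs have $\|b_n\|\le L$ and the base is lazy Subgradient with $\eta=1/(2L)$. By [1, Theorems 1 and 2] the base has regret at most $\sqrt2L+2L\sqrt N$ and pseudo-regret $O(L^2/\Delta)$. Running the correction on $b_n/(2L)$ adds at most $2L\varepsilon$ to each bound, so both remain independent of $d$. One feature of the base is lost. The corrected actions have full support, so they do not reach the optimal vertex in finite time.

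### 3.1 Computation and Polytopes

Only finitely many accounts need updating. Leave level $m$ dormant before turn $\lceil e^m\rceil$, meaning that its accounts are constant and count towards $\Psi$ but not towards $w$. Lemmas 1 and 2 hold with the sums restricted to active levels. The missed turns add at most $e^m$ to the expression minimised in $\rho$. Turn $n$ then takes $O(d^2\log n)$ updates and one $d\times d$ linear solve.

The results also apply on a polytope with vertices $v_1,\dots,v_d$. Write each base action as a convex combination of the vertices, and use the rescaled cost vector $(b_n\cdot v_j)_{j\le d}$.

## 4 Counterexamples

We give two limits on how far (3) can be strengthened. In both examples $d=2$, the base always plays $e_2$, and each cost vector is $(0,\pm\frac12)$.

### 4.1 The Dependence on ε

**Example 1.** Suppose an algorithm satisfies (3) on all such sequences, where $\varepsilon\in(0,1]$. For every sufficiently small $\Delta$ there is a law with gap $\Delta$ under which its pseudo-regret is

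$$\Omega\Big(\frac1\Delta\log\frac1{\varepsilon\Delta}\Big).$$

*Proof.* Let the plus sign have probability $\frac12+\Delta$ under $\mu$ and $\frac12-\Delta$ under $\nu$. For $\Delta\le1/4$ we have $\mathrm{KL}(\mu\|\nu)\le16\Delta^2$. Put $\ell=\log(1/(\varepsilon\Delta))$ and $N=\lfloor\ell/(64\Delta^2)\rfloor$. For small $\Delta$ we have $N\ge2/\Delta^2$.

Taking expectations in (3) gives $\Delta\,\mathbb E_\nu[M_1(N)]\le\varepsilon$. So the event $A=\{M_1(N)>N/2\}$ has $\mathbb P_\nu(A)\le\varepsilon\Delta$. The data processing inequality gives

$$\mathbb P_\mu(A)\,\ell\le16N\Delta^2+\log2\le\ell/2 .$$

Hence under $\mu$ arm $2$ has mass at least $N/2$ with probability at least $1/2$. The pseudo-regret is therefore at least $\Delta N/4$. ∎

Thus for two arms Theorem 2 is optimal up to powers of $\log(1/\Delta)$.

### 4.2 Beyond Initial Segments

**Example 2.** Let $C>0$. Suppose an algorithm pays at most $C$ more than the base on every interval of turns of every such sequence. Then its pseudo-regret is $\Omega(N)$ when the minus sign has probability $1/4$.

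*Proof.* Split the turns into blocks of length $n_0=\lceil4C\rceil$. With probability $4^{-n_0}$ a given block has only minus signs. The assumption then gives $\frac12\sum x_n(1)\le C$ over the block. So the suboptimal arm $2$ gets mass at least $n_0/2$ there. ∎

## 5 Tail Bounds

Define the lower and upper *tail exponents* of an algorithm under $\mu$ by

$$\underline\theta=\liminf_{r\to\infty}-\frac1r\log\mathbb P(\mathcal R>r),\qquad\overline\theta=\limsup_{r\to\infty}-\frac1r\log\mathbb P(\mathcal R>r).$$

For $j\in J$ and $\beta\in[0,\infty)^d$ put

$$c_j(\beta)=-\log\mathbb E\exp\Big(\sum_k\beta(k)\big(a_1(k)-a_1(j)\big)\Big),\qquad I_j=\sup_\beta c_j(\beta),\qquad\theta^*=\min_{j\in J}\frac{I_j}{\Delta_j}.$$

Hoeffding's lemma gives $c_j(\Delta_je_1)\ge\Delta_j^2/2$. Hence $\Delta/2\le\theta^*\le\infty$.

An algorithm is *consistent* for $\mu$ if its pseudo-regret over $N$ turns is $o(N)$ under every law absolutely continuous with respect to $\mu$. Every no-regret algorithm is consistent. By Theorem 2, so is Algorithm 1 with any base.

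Call arm $j$ *attainable* if it is the unique cheapest arm for some vector in the convex hull of the support of $\mu$. Call $\mu$ *regular* if every $j\in J$ with $I_j<\infty$ is attainable. This holds if each arm is the unique cheapest with positive probability. It also holds if $\mu$ has a density (Lemma 6 in the Appendix).

**Theorem 3.** Suppose the costs are i.i.d. with law $\mu$.

(a) Let $\theta\ge0$ and $\beta_j\in[0,\infty)^d$ satisfy $c_j(\beta_j)\ge\theta\Delta_j$ for all $j\in J$. For every base and every $r\ge0$, Algorithm 1 satisfies

$$\mathbb P(\mathcal R>r)\le\exp\Big(-\theta r+\sum_{j\in J}\|\beta_j\|_1\,\rho\Big(\frac{r+1}{\Delta_j}\Big)\Big).$$

In particular $\underline\theta\ge\theta^*$.

(b) If $\mu$ is regular, then every consistent algorithm has $\overline\theta\le\theta^*$.

Hence Algorithm 1 has $\underline\theta=\overline\theta=\theta^*$ under every regular law.

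The idea of (a) is that by (4), arm $j$ can only gain mass while it looks nearly best on the turns where it is played. Each unit of that mass costs about $I_j$ in log-probability. The next lemma shows that these costs add up over the arms.

**Lemma 4.** For any algorithm and any $\beta_j\in[0,\infty)^d$, the process

$$Y_n=\exp\sum_{j\in J}\Big(c_j(\beta_j)M_j(n)-\sum_k\beta_j(k)R_{jk}(n)\Big)$$

is a supermartingale with $Y_0=1$.

*Proof.* Put $X_n(j)=c_j(\beta_j)+\sum_k\beta_j(k)(a_n(k)-a_n(j))$ for $j\in J$, and $X_n(j)=0$ otherwise. Then $\mathbb E[e^{X_n(j)}]=1$ for every $j$. By convexity,

$$\frac{Y_n}{Y_{n-1}}=\exp\Big(\sum_jx_n(j)X_n(j)\Big)\le\sum_jx_n(j)e^{X_n(j)}.$$

Given the seed and $a_1,\dots,a_{n-1}$, the right side has expectation one. ∎

For (b) we use a change of measure in the manner of Lai and Robbins [18]. The alternative law comes from the following standard tilting argument, which is proved in the Appendix.

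**Lemma 5.** Suppose $j\in J$ is attainable. Then the supremum defining $I_j$ is finite and attained. For each $\gamma>0$ there is a law $\nu$ under which $j$ is the unique optimal arm, such that $\log(d\nu/d\mu)$ is bounded and $\mathrm{KL}(\nu\|\mu)<I_j+\gamma$.

*Proof of Theorem 3.* (a) If $\mathcal R>r$, there is a first turn $\tau$ with $\sum_{j\in J}\Delta_jM_j(\tau)>r$. This sum grows by at most one per turn, so $M_j(\tau)\le(r+1)/\Delta_j$ for $j\in J$. By (4),

$$\log Y_\tau\ge\theta r-\sum_{j\in J}\|\beta_j\|_1\,\rho\Big(\frac{r+1}{\Delta_j}\Big).$$

The bound follows from Ville's inequality $\mathbb P(\sup_nY_n\ge y)\le1/y$. Suitable vectors $\beta_j$ exist for every $\theta<\theta^*$, and $\rho(t)=o(t)$. Thus $\underline\theta\ge\theta^*$.

(b) Fix $j\in J$ with $I_j<\infty$ and $\gamma\in(0,1)$, and take $\nu$ from Lemma 5. Consider the event

$$A_N=\Big\{M_j(N)\ge(1-\gamma)N\ \text{ and }\ \sum_{n=1}^N\log\frac{d\nu}{d\mu}(a_n)\le N(I_j+\gamma)\Big\}.$$

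Consistency and the law of large numbers give $\mathbb P_\nu(A_N)\to1$. So for all large $N$,

$$\mathbb P_\mu\big(\mathcal R\ge(1-\gamma)\Delta_jN\big)\ge\mathbb P_\mu(A_N)\ge\tfrac12e^{-N(I_j+\gamma)}.$$

Hence $\overline\theta\le(I_j+\gamma)/((1-\gamma)\Delta_j)$. Let $\gamma\to0$ and minimise over $j$. ∎

If $\mu$ is regular and $\theta^*<\infty$, Lemma 5 lets us take $\theta=\theta^*$ in (a). This gives

$$\mathbb P(\mathcal R>r)\le\exp\big(-\theta^*r+O(\sqrt r\log^2r)\big).$$

Part (b) does need some condition on $\mu$. If $a_n$ is uniform on $\{(0,0),(0,\frac12)\}$ then $I_2=\log2$. However Follow-the-Leader with ties broken towards arm $1$ has $\mathcal R=0$.

### 5.1 Lazy Subgradient is not Tail-Optimal

Let $0=\delta_0<\delta_1<\dots<\delta_K$ be the distinct values of the gaps, and put

$$\kappa=\sum_{k=1}^K\Big(1-\frac{\delta_{k-1}}{\delta_k}\Big).$$

This number does not change when the gaps are rescaled. It lies in $[1,d-1]$, and it approaches $d-1$ when the gaps are distinct and grow rapidly. Two of the profiles simulated in [1] are $(0,1,\dots,1)$ and $(0,1,\dots,d-1)$. The first has $\kappa=1$ and the second has $\kappa=\sum_{k<d}1/k\sim\log d$.

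Call an algorithm *order-blind* if $x_{n+1}$ depends only on the seed and the multiset $\{a_1,\dots,a_n\}$. Lazy Subgradient, Hedge with preset step sizes and Follow-the-Leader are order-blind.

**Theorem 4.** (a) For every law and every $\eta>0$, lazy Subgradient has $\underline\theta\ge\theta^*/\kappa$.

(b) Fix any gaps, not all zero, and any $\gamma>0$. There is a regular two-point law with $\|a_n\|\le1/2$, with $\theta^*<\infty$ and with gaps proportional to the given ones, under which every consistent order-blind algorithm has

$$\overline\theta\le(1+\gamma)\,\theta^*/\kappa .$$

The loss arises because one unlucky stretch of data can make several suboptimal arms take the lead, one after another, as its effect wears off.

*Proof of (a).* Lemma 1 of [1] states that if $y(k)-y(j)\ge1$, then the projection of $y$ onto $\mathcal S$ has $j$-th coordinate zero. So $x_{n+1}(j)>0$ implies

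$$\sum_{i\le n}\big(a_i(k)-a_i(j)\big)>-\sqrt n/\eta\quad\text{for every }k.$$

For $j\in J$ and any $\beta\in[0,\infty)^d$, Markov's inequality now gives

$$\mathbb P\big(x_{n+1}(j)>0\big)\le\exp\big(-nc_j(\beta)+\|\beta\|_1\sqrt n/\eta\big).$$

Let $T_j$ be the last turn on which arm $j$ has positive weight. Summing over $n$ and optimising over $\beta$ shows that $\liminf_{t\to\infty}-\frac1t\log\mathbb P(T_j>t)\ge I_j$. By a union bound, $T=\max_{j\in J}\Delta_jT_j$ has lower tail exponent at least $\theta^*$. Finally,

$$a\cdot(x_n-e_1)=\sum_{k=1}^K(\delta_k-\delta_{k-1})\sum_{j:\Delta_j\ge\delta_k}x_n(j).$$

The inner sum is at most one, and it vanishes for $n>T/\delta_k$. Hence $\mathcal R\le\kappa T$. ∎

*Proof of (b).* **The law.** Fix $\omega\in(0,1/2)$ and rescale the given gaps so that $\delta_K=\omega$. Let $v\in\mathbb R^d$ be the vector of rescaled gaps. Choose arms $j_0=1,j_1,\dots,j_K$ with $v(j_k)=\delta_k$. Define $z\in\mathbb R^d$ by $z(j_k)=\sum_{l=1}^k(1-\delta_{l-1}/\delta_l)$, and $z(j)=0$ on the remaining arms.

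For small $p\in(0,1/2)$ let $\xi_n$ be independent Bernoulli$(p)$ variables, and put

$$a_n=\alpha\big(v-(\xi_n-p)z\big),\qquad\alpha=\frac{1}{2(\|v\|+\|z\|)}.$$

The gaps of this law are $\alpha v(j)$.

If instead the $\xi_n$ are Bernoulli$(q)$, the mean cost $a^q$ satisfies $a^q(1)=0$ and

$$a^q(j_k)-a^q(j_{k-1})=\alpha\,\frac{\delta_k-\delta_{k-1}}{\delta_k}\,(p+\delta_k-q).$$

The remaining arms always cost $\alpha v(j)\ge0$. Define

$$H(q)=\sum_{k=1}^K(\delta_k-\delta_{k-1})\,\mathbf 1\{q\ge p+\delta_k\}.$$

Suppose $q$ is not one of the thresholds $p+\delta_k$. Then every optimal arm $j$ under $q$ has $v(j)=H(q)$. If $H(q)=\delta_k>0$, the only optimal arm is $j_k$. Thus $j_1,\dots,j_K$ are attainable. Every other suboptimal arm costs a fixed positive amount more than arm $1$, so it has $I_j=\infty$. The law is therefore regular, and $\theta^*<\infty$ by Lemma 5.

The variable $a_1(j_{k-1})-a_1(j_k)$ is a positive multiple of $\xi_1-p-\delta_k$. Taking $\beta$ to be a suitable multiple of $e_{j_{k-1}}$ gives

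$$I_{j_k}\ge-\log\mathbb E\big[p^{-(\xi_1-p-\delta_k)}\big]\ge\delta_k\log(1/p)-\log2.$$

Consequently

$$\alpha\theta^*\ge\log(1/p)-(\log2)/\delta_1.\tag{6}$$

**The algorithm.** Let $S_n=\xi_1+\dots+\xi_n$. An order-blind algorithm plays $x_{n+1}=f_n(S_n,\zeta)$, where $\zeta$ is the seed. Put

$$\mathrm{err}(n,t)=\mathbb E_\zeta\big|v\cdot f_n(t,\zeta)-H(t/n)\big|\le1.$$

Let $q\in(0,1)$ not be a threshold. By consistency, the arms that are suboptimal under $q$ have expected mass $o(N)$. Also $H(S_n/n)\to H(q)$ almost surely. Hence

$$\sum_{n=1}^N\mathbb E_q[\mathrm{err}(n,S_n)]=o(N).$$

When $q$ is uniform on $(0,1)$, the count $S_n$ is uniform on $\{0,\dots,n\}$. So integrating over $q$ and using dominated convergence gives

$$\sum_{n=1}^N\sum_{t=0}^n\mathrm{err}(n,t)=o(N^2).\tag{7}$$

**The bad event.** For large $B$ put $N=\lceil2B/\delta_1\rceil$. By (7) there is an integer $t\in[B,(1+\omega)B]$ with $\sum_{n=t}^N\mathrm{err}(n,t)=o(B)$. By Markov's inequality, with probability at least $1/2$ the seed satisfies

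$$\sum_{n=t}^N\big|v\cdot f_n(t,\zeta)-H(t/n)\big|\le2\sum_{n=t}^N\mathrm{err}(n,t)=o(B).$$

Independently of the seed, with probability at least $p^{(1+\omega)B}2^{-N}$ we have $\xi_1=\dots=\xi_t=1$ and $\xi_{t+1}=\dots=\xi_N=0$.

Suppose both events occur. Then $S_n=t$ for $t\le n\le N$. At least $t/(p+\delta_k)-t$ of these $n$ satisfy $t/n\ge p+\delta_k$. Therefore

$$\frac{\mathcal R}{\alpha}\ge\sum_{n=t}^NH(t/n)-o(B)\ge(\kappa_p-\omega)B-o(B),\qquad\kappa_p:=\sum_{k=1}^K\frac{\delta_k-\delta_{k-1}}{p+\delta_k}.$$

Here $p$ is taken small enough that $\kappa_p>\omega$, which is possible because $\kappa_p\to\kappa\ge1$ as $p\to0$. Since the estimate holds for all large $B$, we get

$$\alpha\overline\theta\le\frac{(1+\omega)\log(1/p)+(2\log2)/\delta_1}{\kappa_p-\omega}.\tag{8}$$

The right sides of (6) and (8) do not depend on the algorithm. As $p\to0$, the resulting bound on $\overline\theta/\theta^*$ tends to $(1+\omega)/(\kappa-\omega)$. Choose $\omega$ small and then $p$ small. ∎

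## Appendix: Probability

Fix $j\in J$ and let $X$ be the random vector $(a_1(k)-a_1(j))_{k\ne j}$. Put $\Lambda(\beta)=\log\mathbb E_\mu[e^{\beta\cdot X}]$, so that $I_j=-\inf_{\beta\ge0}\Lambda(\beta)$. Inequalities between vectors are componentwise.

*Proof of Lemma 5.* Some finite convex combination of support points has $j$ as its unique cheapest arm. Replace each of these points by $\mu$ conditioned on a small ball around it. This gives a law $\nu_0$ with $\mathbb E_{\nu_0}[X]>0$ and $d\nu_0/d\mu\le C$ for some constant $C$. By Jensen's inequality,

$$\Lambda(\beta)\ge\beta\cdot\mathbb E_{\nu_0}[X]-\log C.$$

So the smooth function $\Lambda$ is coercive on the nonnegative orthant and has a minimiser $\beta^*$ there.

Define $\nu_*$ by $d\nu_*/d\mu=\exp(\beta^*\cdot X-\Lambda(\beta^*))$. The first-order conditions at $\beta^*$ are

$$\mathbb E_{\nu_*}[X]=\nabla\Lambda(\beta^*)\ge0,\qquad \beta^*\cdot\mathbb E_{\nu_*}[X]=0.$$

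Hence $\mathrm{KL}(\nu_*\|\mu)=-\Lambda(\beta^*)=I_j$.

For $t\in(0,1)$ let $\nu=(1-t)\nu_*+t\nu_0$. Then $\mathbb E_\nu[X]>0$, so $j$ is the unique optimal arm under $\nu$. The density $d\nu/d\mu$ is bounded above and bounded away from zero. By convexity $\mathrm{KL}(\nu\|\mu)\le(1-t)I_j+t\log C$, which is below $I_j+\gamma$ for small $t$. ∎

**Lemma 6.** Every law with a Lebesgue density is regular.

*Proof.* Suppose $j$ is not attainable. Then the convex hull of the support of $X$ misses the open positive orthant. By separation there is a nonzero $\beta\ge0$ with $\beta\cdot X\le0$ almost surely. Since $\beta\cdot X$ is a nonzero linear function of $a_1$, it vanishes with probability zero. So $\mathbb E[e^{t\beta\cdot X}]\to0$ as $t\to\infty$, and $I_j=\infty$. ∎
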